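\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{On the diminishing adaptation of the adaptive preconditioned
Crank--Nicolson algorithm: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian inference for an unknown function calls for Markov chain Monte Carlo
(MCMC) methods that remain well defined in infinite dimensions. One such method
is the adaptive preconditioned Crank--Nicolson algorithm of Hu, Yao and Li. Their
main theorem states that, for a posterior truncated to a ball, the transition
kernels at steps $n$ and $n+1$ differ by $O(1/n)$ in total variation, uniformly in
the current state. In this work we prove the theorem by one application of the mean
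value theorem, without evaluating any Gaussian integral or estimating any distance
between Gaussian measures. The argument treats all states of the Hilbert space at
once. Finally we show by an example that the usual comparison of the two proposal
distributions cannot give this uniformity.
\end{abstract}

\section{Introduction}

When the unknown of a Bayesian inverse problem is a function, the posterior is a
measure on an infinite dimensional space~\cite{stuart}, and a sampler should keep
working as the discretization is refined. The preconditioned Crank--Nicolson (pCN)
method~\cite{cotter} achieves this with a proposal that preserves the Gaussian
prior. Hu, Yao and Li~\cite{hyl} introduced an adaptive version (ApCN), which learns
the proposal variances of finitely many modes from past samples. Their main
result~\cite[Theorem~2]{hyl} is that ApCN satisfies the Diminishing Adaptation (DA)
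condition at rate $1/n$ once the posterior is truncated to a ball.

The proof in~\cite{hyl}, modeled on~\cite{haario}, bounds the acceptance probability
by one and compares two consecutive Gaussian proposals. These differ in both mean
and covariance, so a third Gaussian measure is placed between them. This leads to
two multivariate Gaussian $L^1$ estimates, one for the change of covariance and one,
through the Cameron--Martin formula, for the change of mean. Pinsker's inequality
and the formula for Gaussian relative entropy could replace these estimates. Either
way, the bound grows with the current state, and it gives the theorem only for
states in a bounded set.

In this work we keep the acceptance probability. It vanishes when the proposed
point is outside the ball, so the part of a transition probability that depends on
the adaptation is an integral over a fixed compact subset of a Euclidean space. It
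then suffices to compare the integrands \emph{pointwise}, and the mean value theorem
does this. The auxiliary measure, the Cameron--Martin formula and both integral
estimates drop out. Distant states need no separate treatment, because a polynomial
times a Gaussian is bounded.

We note that the tools are standard. The truncation and the $O(1/n)$ bound for an
update of the empirical variance go back to Haario, Saksman and
Tamminen~\cite{haario}, and the reduction to the adapted coordinates is already
in~\cite{hyl}. Controlling adaptation through Lipschitz dependence of the kernel on
its parameter is the approach of Andrieu and Moulines~\cite{am}; see
also~\cite{lv}. The mean value theorem, or the Lipschitz continuity of a Gaussian
density, is used for this purpose in~\cite{af} and~\cite[Appendix~B]{tlz}.
Continuity of densities on compact sets is exploited by Roberts and
Rosenthal~\cite{rr} and by Chotard~\cite{chotard}, who obtains a DA condition on
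compact sets of states, without a rate. Zhou, Hu, Yao and Li~\cite{zhyl} give a
shorter proof than that of~\cite{hyl} for a different algorithm, whose proposal mean
is not adapted. What we add is the observation that, for ApCN, a pointwise bound on
the support of the target is already uniform over the whole state space.

Section~\ref{sec:alg} recalls the algorithm and states the theorem.
Section~\ref{sec:ex} contains examples that delimit the statement, and
Section~\ref{sec:con} concludes. The complete proof is in Appendix~\ref{sec:proof};
it uses only the definitions of Section~\ref{sec:alg}.

\section{The adaptive pCN algorithm}\label{sec:alg}

\subsection{Bayesian inference in function spaces}

Let $X$ be a separable Hilbert space with a centered Gaussian prior $\mu_0$. Its
covariance has an orthonormal eigenbasis $\{e_j\}$ with summable eigenvalues
$\alpha_1\ge\alpha_2\ge\dots\ge0$. We write $u_j=\langle u,e_j\rangle$ for the
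coordinates of $u\in X$ and use superscripts to number samples. As
in~\cite[Section~2.4]{hyl}, the target is the posterior with negative log-likelihood
$\Phi$, truncated at a radius $R>0$:
\begin{equation}\label{e:post}
\frac{d\mu}{d\mu_0}(u)=\frac1Z\,e^{-\Phi(u)}\,\one_S(u),
\qquad S=\{u\in X:\|u\|_X\le R\}.
\end{equation}

\subsection{The Crank--Nicolson algorithm}

The pCN method has a stepsize $\beta=\sqrt{8\delta}/(2+\delta)$ with
$\delta\in(0,2)$, that is, $0<\beta<1$. From the state $u$ it proposes
$v=(1-\beta^2)^{1/2}u+\beta w$ with $w\sim\mu_0$. For the target~\eqref{e:post} the
move is accepted with probability
\begin{equation}\label{e:acc}
a(u,v)=\one_S(v)\,\min\{1,\,e^{\Phi(u)-\Phi(v)}\}.
\end{equation}
We shall use only that $a$ is measurable, takes values in $[0,1]$, and vanishes for
$v\notin S$. In particular its values for $u\notin S$, $v\in S$ may be chosen
freely. The chain is started in $S$, and so it never leaves $S$.

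\subsection{The adaptive algorithm}

Fix $\epsilon>0$ and a number $J$ of adapted modes with $\alpha_J>0$, as is ensured
by the choice of $J$ in~\cite{hyl}. The adapted variances
$\lambda=(\lambda_1,\dots,\lambda_J)$ range over the compact box
\[
\Lambda=\prod_{j=1}^J\big[\min\{\epsilon^2,\alpha_j\},\ \alpha_j\big].
\]
For $\lambda\in\Lambda$ put $\sigma_j=(1-\beta^2\lambda_j/\alpha_j)^{1/2}$, so that
$\sigma_j^2\ge1-\beta^2>0$. The ApCN proposal $q_\lambda(u,\cdot)$ is the law of the
element $v\in X$ with coordinates
\begin{equation}\label{e:prop}
v_j=\begin{cases}
\sigma_ju_j+\beta\sqrt{\lambda_j}\,\xi_j,& j\le J,\\
(1-\beta^2)^{1/2}u_j+\beta\sqrt{\alpha_j}\,\xi_j,& j>J,
\end{cases}
\end{equation}
where the $\xi_j$ are independent standard normal variables. The acceptance
probability is still~\eqref{e:acc}, which gives the transition kernel
\begin{equation}\label{e:P}
P_\lambda(u,A)=\int_A a(u,v)\,q_\lambda(u,dv)
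+\one_A(u)\Big(1-\int_Xa(u,v)\,q_\lambda(u,dv)\Big).
\end{equation}
From samples $z^1,\dots,z^k\in X$ the algorithm computes the parameter
$\hat\lambda(z^1,\dots,z^k)\in\Lambda$ by regularizing the empirical variances, as
in~\cite[Eq.~(2.16)]{hyl}, and capping them at the prior variances:
\begin{equation}\label{e:lam}
\hat\lambda_j(z^1,\dots,z^k)=\min\bigg\{\alpha_j,\ \epsilon^2+
\frac1k\sum_{i=1}^k(z_j^i)^2-\Big(\frac1k\sum_{i=1}^kz_j^i\Big)^2\bigg\}.
\end{equation}

\subsection{Ergodicity analysis}

The DA condition asks that consecutive transition kernels become close. Together
with the Containment condition it implies convergence of an adaptive chain to its
target~\cite{rr}. In the notation of~\cite{hyl}, a history of the chain is a
sequence $\zeta_{n-2}=(u^0,\dots,u^{n-2})$ of points of $S$, and the kernel at step
$n$ is
\[
Q_{n,\zeta_{n-2}}(u,\cdot)=P_{\hat\lambda(u^0,\dots,u^{n-2},u)}(u,\cdot),
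\qquad u\in X.
\]
Thus the current state $u$ also enters the estimate of the variances. We write
$\|\nu\|=\sup_A|\nu(A)|$ for the total variation norm; the other common
normalization doubles the constant below.

\begin{thm}[DA condition; {\cite[Theorem~2]{hyl}}]\label{th:da}
There is a constant $\gamma>0$, depending only on $R$, $J$, $\beta$, $\epsilon$ and
$\alpha_1,\dots,\alpha_J$, such that for every $n\ge2$ and every history
$\zeta_{n-1}=(\zeta_{n-2},u^{n-1})$,
\[
\sup_{u\in X}\big\|Q_{n,\zeta_{n-2}}(u,\cdot)-Q_{n+1,\zeta_{n-1}}(u,\cdot)\big\|
\le\frac\gamma n .
\]
\end{thm}

The proof is given in Appendix~\ref{sec:proof}. If the first $N_0$ steps are a
pre-run of plain pCN, as in the implementation of~\cite{hyl}, one replaces $\gamma$
by $\max\{\gamma,N_0\}$, since the left side never exceeds one.

\section{Examples}\label{sec:ex}

The following examples are not needed for the proof. They show that the theorem is
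out of reach of a comparison of proposals, and that the conventions made explicit in
Section~\ref{sec:alg} are needed for it to hold. Throughout, $X=\R$, $J=R=1$,
$\Phi=0$ and $\alpha_1=1+\epsilon^2$. We write $\lambda,\sigma$ for the parameters
at step $n$, $\lambda',\sigma'$ for those at step $n+1$, and $\Psi$ for the standard
normal distribution function.

\subsection{The distance between the proposals}

Let the history consist of zeros and let $u=\sqrt n$. Then~\eqref{e:lam} gives
\[
\lambda=\alpha_1-\frac1n,\qquad
\lambda'=\epsilon^2+\frac{n^2}{(n+1)^2}=\alpha_1-\frac2n+O(n^{-2}).
\]
Hence $\sigma'-\sigma\sim\kappa/n$ with
$\kappa=\beta^2/(2\alpha_1\sqrt{1-\beta^2})$. Testing the two proposals on the
half-line $(-\infty,\sigma u]$, we find
\[
\|q_\lambda(u,\cdot)-q_{\lambda'}(u,\cdot)\|
\ge\frac12-\Psi\Big(-\frac{(\sigma'-\sigma)\sqrt n}{\beta\sqrt{\lambda'}}\Big)
\sim\frac{\kappa}{\beta\sqrt{2\pi\alpha_1}}\;n^{-1/2}.
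\]
So the proposals do not satisfy the bound of Theorem~\ref{th:da}. The example also
shows that moves to points outside $S$ must be rejected even when $u\notin S$, as
in~\eqref{e:acc}. If every move from such a state were accepted, the kernel would
equal the proposal there, and the bound would fail.

\subsection{The range of the history and of the stepsize}

Histories cannot be replaced by arbitrary sequences in $X$. Take
$u^0=\dots=u^{n-2}=u=0$ and $u^{n-1}=n+1$. Then $\lambda=\epsilon^2$ and
$\lambda'=\alpha_1$. The two kernels give the set $\{0\}$ the masses
$2\Psi(-1/(\beta\epsilon))$ and $2\Psi(-1/(\beta\sqrt{\alpha_1}))$, which are
distinct and do not depend on $n$.

Nor does the theorem extend to the endpoint $\beta=1$, which corresponds to
$\delta=2$. Let $n$ be even, $u=1$ and $u^{n-1}=0$, and let half of
$u^0,\dots,u^{n-2},u$ equal $1$ and the other half $-1$. Then
\[
\lambda=\alpha_1,\quad\sigma=0,\qquad
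\lambda'=\alpha_1-\frac1{n+1},\quad\sigma'=\frac1{\sqrt{\alpha_1(n+1)}}.
\]
The probability of moving from $u$ into $[-1,0]$ is
$\Psi(-\sigma/\sqrt\lambda)-\Psi(-(1+\sigma)/\sqrt\lambda)$. This expression is
smooth in $(\sigma,\lambda)$, and its partial derivative in $\sigma$ at
$(0,\alpha_1)$ is nonzero. It therefore changes by an amount of exact order
$n^{-1/2}$.

\section{Conclusions}\label{sec:con}

In summary, the DA condition for ApCN follows from a pointwise comparison of two
smooth functions on a compact set. The resulting constant is crude in its dependence
on $J$, but it involves neither the likelihood nor the modes that are not adapted.
Like the original theorem, the result concerns the truncated posterior and says
nothing about the Containment condition.

\appendix
\section{Proof of Theorem~\ref{th:da}}\label{sec:proof}

Fix $u\in X$ and a Borel set $A\subset X$. Let $\lambda=\hat\lambda(\zeta_{n-2},u)$
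and $\lambda'=\hat\lambda(\zeta_{n-1},u)$ be the two parameters. With $|\cdot|$ the
Euclidean norm, put
\[
b=(u_1,\dots,u_J),\qquad M=R+|b|,\qquad K=\{x\in\R^J:|x|\le R\}.
\]

We first compare the parameters. For $j\le J$, the $j$th coordinates of all samples
lie in $[-M,M]$. Adding one sample to $n$ others therefore moves their mean square
by at most $M^2/n$, their mean by at most $2M/n$, and the square of their mean by at
most $4M^2/n$. By~\eqref{e:lam},
\begin{equation}\label{e:step}
|\lambda_j-\lambda_j'|\le 5M^2/n .
\end{equation}

Next we write the kernel as an integral over $K$. Let $\theta\in\Lambda$.
By~\eqref{e:prop}, under $q_\theta(u,\cdot)$ the vector $x=(v_1,\dots,v_J)$ has
density $p_\theta(x)=e^{-H}$, where
\[
H=\sum_{j=1}^J\bigg[
\frac{\big(x_j-(1-\beta^2\theta_j/\alpha_j)^{1/2}\,b_j\big)^2}{2\beta^2\theta_j}
+\frac12\log(2\pi\beta^2\theta_j)\bigg].
\]
The remaining coordinates of $v$ are independent of $x$, and their law does not
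involve $\theta$. Let $g(x)$ be the expectation of $a(u,v)(\one_A(v)-\one_A(u))$
over those coordinates. Then $g$ does not depend on $\theta$, and $|g|\le1$.
Moreover $g=0$ outside $K$, because $|x|>R$ forces $v\notin S$. So~\eqref{e:P} reads
\begin{equation}\label{e:rep}
P_\theta(u,A)=\one_A(u)+\int_Kg(x)\,p_\theta(x)\,dx .
\end{equation}

Now regard $H$ as a polynomial of degree two in $b$. Since $\theta_j>0$ and
$1-\beta^2\theta_j/\alpha_j\ge1-\beta^2>0$ on $\Lambda$, its coefficients are smooth
functions of $(\theta,x)$ near the compact set $\Lambda\times K$. They and their
first derivatives are therefore bounded on that set. The part of degree two is at
least $c|b|^2$, with $c=(1-\beta^2)/(2\beta^2\alpha_1)>0$. Hence, on
$\Lambda\times K$,
\begin{equation}\label{e:der}
\sum_{j=1}^J|\partial_{\theta_j}p_\theta(x)|
=e^{-H}\sum_{j=1}^J|\partial_{\theta_j}H|
\le C(1+|b|)^2\,e^{C(1+|b|)-c|b|^2},
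\end{equation}
where $C$ depends only on $R$, $J$, $\beta$, $\epsilon$ and
$\alpha_1,\dots,\alpha_J$.

Apply the mean value theorem to $\theta\mapsto p_\theta(x)$ on the segment from
$\lambda$ to $\lambda'$, which lies in $\Lambda$. By \eqref{e:step}--\eqref{e:der},
\[
|P_\lambda(u,A)-P_{\lambda'}(u,A)|
\le\frac{5C\operatorname{vol}(K)}{n}\;
\sup_{r\ge0}\Big[(R+r)^2(1+r)^2\,e^{C(1+r)-cr^2}\Big].
\]
The supremum is finite because $c>0$. The right side is thus $\gamma/n$, with
$\gamma$ independent of $u$, $A$, $n$ and the history. \qed

\begin{rem}
For $u\in S$ the bound holds for every measurable $a$ with values in $[0,1]$,
whether or not it vanishes for $v\notin S$. Indeed, integrate over $\R^J$
in~\eqref{e:rep} and exchange the roles of $x$ and $b$. Now $(\theta,b)$ lies in
$\Lambda\times K$, and $H$ is a polynomial in $x$ whose part of degree two is at
least $c|x|^2$. So~\eqref{e:der} holds for all $x\in\R^J$ with $|x|$ in place of
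$|b|$ on the right, after enlarging $C$. That bound is integrable, and $M\le2R$. The
case $a\equiv1$ recovers the estimate for the proposals obtained in~\cite{hyl}.
\end{rem}

\begin{thebibliography}{99}

\bibitem{am}
C.~Andrieu and \'E.~Moulines.
On the ergodicity properties of some adaptive MCMC algorithms.
\emph{Ann. Appl. Probab.}, 16:1462--1505, 2006.

\bibitem{af}
Y.~F. Atchad\'e and G.~Fort.
Limit theorems for some adaptive MCMC algorithms with subgeometric kernels: Part~II.
arXiv:0911.0221, 2009.

\bibitem{chotard}
A.~Chotard.
Ergodicity of an adaptive MCMC sampler under a probability bound.
arXiv:2602.06568, 2026.

\bibitem{cotter}
S.~L. Cotter, G.~O. Roberts, A.~M. Stuart, and D.~White.
MCMC methods for functions: modifying old algorithms to make them faster.
\emph{Statist. Sci.}, 28:424--446, 2013.

\bibitem{haario}
H.~Haario, E.~Saksman, and J.~Tamminen.
An adaptive Metropolis algorithm.
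\emph{Bernoulli}, 7:223--242, 2001.

\bibitem{hyl}
Z.~Hu, Z.~Yao, and J.~Li.
On an adaptive preconditioned Crank--Nicolson MCMC algorithm for infinite
dimensional Bayesian inference.
\emph{J. Comput. Phys.}, 332:492--503, 2017.
Our references are to the text of arXiv:1511.05838.

\bibitem{lv}
P.~Laitinen and M.~Vihola.
An invitation to adaptive Markov chain Monte Carlo convergence theory.
arXiv:2408.14903, 2024.

\bibitem{rr}
G.~O. Roberts and J.~S. Rosenthal.
Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms.
\emph{J. Appl. Probab.}, 44:458--475, 2007.

\bibitem{stuart}
A.~M. Stuart.
Inverse problems: a Bayesian perspective.
\emph{Acta Numer.}, 19:451--559, 2010.

\bibitem{tlz}
Z.~Tian, A.~Lee, and S.~Zhou.
Adaptive tempered reversible jump algorithm for Bayesian curve fitting.
arXiv:2402.08844, 2024.

\bibitem{zhyl}
Q.~Zhou, Z.~Hu, Z.~Yao, and J.~Li.
A hybrid adaptive MCMC algorithm in function spaces.
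arXiv:1607.01458, 2016.

\end{thebibliography}
\end{document}
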